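# Optimal Data Partitions for Decentralized Compositional Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The decentralized compositional methods of Gao and Huang apply the outer function to each device's own inner average. When $N=Kn$ samples are split equally over $K$ devices, these methods optimize a surrogate that depends on the split. We determine the worst-case gradient error of this surrogate under the best split, up to absolute constants. We work on the unit ball, with bounded smooth samples, $p$ inner outputs, and a smooth outer function whose $r$-th derivative is Lipschitz, $r\in\{1,2\}$.

For samples that are linear in a bounded feature map, the optimal dimension-free error is $(1/N+\min\{p,n\}/n^2)^{r/2}$, while data-independent splits achieve only $n^{-r/2}$. A one-time gossip exchange of samples attains the optimum from any initial split. The network affects its number of rounds but not its error bound. For general smooth samples in dimension $d\ge12\log_2N$, the optimal error is $\min\{1,(K+d)/N\}^{r/2}$, and inspecting the data gives no gain. All lower bounds hold at local minimizers of the surrogate.

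## 1 Introduction

Stochastic compositional optimization [1] includes risk-averse learning, policy evaluation and meta-learning. Given inner samples $g_1,\dots,g_N:\mathbb R^d\to\mathbb R^p$ and an outer function $f$, the problem is

$$\min_x\ F(x)=f\Big(\frac1N\sum_{i=1}^Ng_i(x)\Big).\tag{1}$$

The function $f$ may itself be an expectation, which plays no role below.

Gao and Huang [2] introduced gossip and gradient-tracking methods for training such models on $K$ devices, and reported a speedup linear in $K$. Their devices never exchange inner values. If device $k$ stores a set $S_k$ of $n=N/K$ samples, the objective they analyze is

$$F_{\mathcal P}(x)=\frac1K\sum_{k=1}^Kf\Big(\frac1n\sum_{i\in S_k}g_i(x)\Big),\qquad\mathcal P=(S_1,\dots,S_K).\tag{2}$$

Adding devices shrinks the sets $S_k$ and can move Eq. (2) away from Eq. (1). The speedup is useful for Eq. (1) only while stationary points of $F_{\mathcal P}$ remain nearly stationary for $F$. Faster optimization of Eq. (2) cannot reduce this error, but a better partition might.

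We determine how much it can. The table gives the worst-case gradient error under the assumptions of Section 4.1: a bounded domain, bounded smooth samples, and outer smoothness of order $r\in\{1,2\}$. Each entry is tight up to absolute constants.

| Inner samples | Best data-independent partition | Best partition |
|---|---|---|
| Linear in a feature map, $d$ unrestricted | $n^{-r/2}$ | $\big(\frac1N+\frac{\min\{p,n\}}{n^2}\big)^{r/2}$ |
| General smooth, $d\ge12\log_2N$ | $\min\{1,\frac{K+d}N\}^{r/2}$ | $\min\{1,\frac{K+d}N\}^{r/2}$ |

Our contributions are as follows.

- We prove lower bounds that hold for every equal-size partition, even one chosen with unlimited computation and full knowledge of $f$ and the data.
- We give a decentralized sample exchange that matches these bounds. It runs once, for $O(\log N/(1-\lambda))$ rounds, where $1-\lambda$ is the spectral gap.
- The main tool is a vector partition theorem. Any $Kn$ vectors in the unit ball of a Hilbert space can be split into $K$ groups of size $n$ whose centered sums form a matrix of operator norm $O(\sqrt n+\sqrt K)$. The bound has no logarithm and no dimension factor.

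## 2 Related Works

### 2.1 Distributed Compositional Optimization

The average of local compositions is studied in [2, 3]. Khanduri et al. [4] point out that it differs from the problem with a global inner average. That problem is solved in [4, 5] by communicating inner estimates during training. Such methods do not optimize Eq. (2), and our lower bounds do not apply to them.

For independent batches of size $n$, the $O(n^{-1/2})$ bias of the plug-in gradient is standard [6]. A related bias limits one-shot averaging of smooth estimators to about $\sqrt N$ machines [7]. These analyses assume randomly assigned data. To our knowledge, the best partition for Eq. (2) has not been studied.

### 2.2 Discrepancy and Load Balancing

We use the Gram–Schmidt walk of Bansal, Dadush, Garg and Lovett [8]. Appending coordinate vectors to its input, so that the signs remain nearly random, is due to Harshaw et al. [9].

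Repeated balanced halving underlies multicolor discrepancy [10] and kernel thinning [11]. Kernel thinning already gives error $\tilde O(1/n)$ for one fixed test function. Uniformly over an arbitrary Hilbert ball, however, a single group cannot beat order $n^{-1/2}$, as orthonormal samples show. We obtain a uniform gain by controlling all groups jointly, so that few of them err in the same direction.

Averaging over random matchings comes from load balancing [12]. The telescoping bound in Lemma 2 is the local 2-divergence argument of Sauerwald and Sun [13], who applied it to scalar loads. Lemma 4 is the method of mixtures [14]. Placing exponentially many data patterns at separated parameters follows an idea of Feldman [15].

## 3 Decentralized Data Partition Method

### 3.1 Problem Definition

Let $K\ge2$ and $N=Kn$. A partition consists of $K$ disjoint sets of $n$ samples. Write $g=\frac1N\sum_ig_i$ and $g^{(k)}=\frac1n\sum_{i\in S_k}g_i$. Let $X$ be the closed unit ball of $\mathbb R^d$, and define

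$$\mathrm{Gap}(\mathcal P)=\sup_{x\in X}\|\nabla F_{\mathcal P}(x)-\nabla F(x)\|,\qquad \mathrm{Err}(\mathcal P)=\sup_{x\in X:\,\nabla F_{\mathcal P}(x)=0}\|\nabla F(x)\|,$$

where $\sup\emptyset=0$. Clearly $\mathrm{Err}\le\mathrm{Gap}$. We bound Gap from above and Err from below.

The network is the one used in [2].

**Assumption 1.** *The matrix $W=[w_{uv}]\in\mathbb R^{K\times K}$ is nonnegative, symmetric and doubly stochastic. Its second largest absolute eigenvalue is $\lambda<1$.*

### 3.2 Gossip-based Sample Exchange Method

Algorithm 1 repeatedly lets two neighbors swap samples so that their averages nearly agree. Sample $i$ carries a feature matrix $A_i$ with $\|A_i\|_F\le1$. When no features are available we set $A_i=0$, and the output is then independent of the data.

We use the following published result.

**Fact (Gram–Schmidt walk [8]).** *Given vectors $v_1,\dots,v_n$ of Euclidean norm at most one, a randomized polynomial-time algorithm returns $\sigma\in\{\pm1\}^n$ such that $\mathbb E\exp\langle\phi,\sum_l\sigma_lv_l\rangle\le\exp(20\|\phi\|^2)$ for every $\phi$.*

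---

**Algorithm 1** Gossip-based Sample Exchange

**Input:** any initial partition, matrices $A_i$, number of rounds $R$.

In each of $R$ rounds:

1. Each device becomes a sender or a receiver by a fair coin. A sender $u$ picks $v$ with probability $w_{uv}$. A receiver picked by exactly one sender is matched with that sender.
2. Each matched pair lists its samples in index order as $i_1,\dots,i_n$ and $j_1,\dots,j_n$, and sets $v_l=(A_{i_l}-A_{j_l})/2$.
3. The pair runs the Gram–Schmidt walk on the vectors $(v_l,e_l)/\sqrt2$, where $e_l$ is the $l$-th coordinate vector of $\mathbb R^n$. This gives signs $\sigma$.
4. The pair swaps $i_l$ and $j_l$ whenever $\sigma_l=-1$.

---

The algorithm uses only the inner products $\langle A_i,A_j\rangle_F$ and does not need $f$. By the Fact, every exchange satisfies

$$\mathbb E\exp\Big(\Big\langle\phi,\sum_l\sigma_lv_l\Big\rangle+\langle\psi,\sigma\rangle\Big)\le\exp\big(40\|\phi\|^2+40\|\psi\|^2\big)\quad\text{for all }\phi,\psi.\tag{3}$$

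## 4 Error Analysis

### 4.1 Assumptions

Matrix norms without a subscript are operator norms. The letters $c,C$ denote positive absolute constants.

**Assumption 2.** *(Outer function of order $r\in\{1,2\}$) On the unit ball of $\mathbb R^p$, $\|\nabla f\|\le1$ and $\nabla f$ is 1-Lipschitz. If $r=2$, then $\nabla^2f$ is also 1-Lipschitz.*

Call a map *regular* if it and its Jacobian have norm at most one and its Jacobian is 1-Lipschitz.

**Assumption 3.** *(Smooth samples) Each $g_i$ is regular on $X$.*

**Assumption 4.** *(Feature-linear samples) There is a regular map $\Phi$ from $X$ to a Hilbert space $\mathcal H$ such that $g_i(x)=A_i\Phi(x)$, where $A_i:\mathcal H\to\mathbb R^p$ is linear and $\|A_i\|_F\le1$.*

Assumption 4 implies Assumption 3. Both impose pointwise bounds on the samples, whereas [2] assumes second-moment bounds. Remark 4 shows that this difference matters.

### 4.2 Upper and Lower Bounds

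Fix $\nu\in(0,1)$, and let $\tau=\log(2/\nu)$ and $R\ge8\log(2N^2/\nu)/(1-\lambda)$.

**Theorem 1.** *Under Assumptions 1, 2 and 4, with probability at least $1-\nu$, Algorithm 1 returns a partition with*

$$\mathrm{Gap}(\mathcal P)\le C\Big[\tau\Big(\frac1N+\frac{\min\{p,n\}}{n^2}\Big)\Big]^{r/2}.\tag{4}$$

*If it is run with zero features instead, then $\mathrm{Gap}(\mathcal P)\le C(\tau/n)^{r/2}$ with the same probability.*

**Theorem 2.** *Under Assumptions 1–3, for any input matrices with $\|A_i\|_F\le1$, with probability at least $1-\nu$, Algorithm 1 returns a partition with*

$$\mathrm{Gap}(\mathcal P)\le C\Big[\tau\min\Big\{1,\frac{K+d}N\Big\}\Big]^{r/2}.\tag{5}$$

In both theorems, one event works for all admissible $f$.

**Theorem 3.** *Let $K\ge2$, $n,p\ge1$ and $r\in\{1,2\}$. There are instances with a strongly convex $f$ satisfying Assumption 2 that have the following properties.*

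*(a) For one instance satisfying Assumption 4, with $d\le N+1$, every partition has*
$$\mathrm{Err}(\mathcal P)\ge c\Big(\frac1N+\frac{\min\{p,n\}}{n^2}\Big)^{r/2}.$$

*(b) For each $d\ge12\log_2N$, there is an instance satisfying Assumption 3 for which every partition has*
$$\mathrm{Err}(\mathcal P)\ge c\min\Big\{1,\frac{K+d}N\Big\}^{r/2}.$$

*(c) For each data-independent distribution over partitions, there is an instance satisfying Assumption 4 with $\mathbb E\,\mathrm{Err}(\mathcal P)\ge cn^{-r/2}$.*

*All these errors occur at local minimizers of $F_{\mathcal P}$ in the interior of $X$. In (c), and in (a) when $\min\{p,n\}/n^2\ge1/N$, the samples are affine, $d=1$, and $F_{\mathcal P}$ is strongly convex.*

The three theorems give the table in Section 1 and the following limits on the number of devices.

**Corollary 1.** *Let $p=1$, and require worst-case error $O(N^{-1/2})$ under Assumptions 2 and 4. The largest admissible order of $K$ is:*

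| | *Data-independent partition* | *Best partition* |
|---|---|---|
| $r=1$ | $1$ | $N^{1/2}$ |
| $r=2$ | $N^{1/2}$ | $N^{3/4}$ |

**Remark 1.** If a method for Eq. (2) returns $x\in X$, then $\|\nabla F(x)\|\le\|\nabla F_{\mathcal P}(x)\|+\mathrm{Gap}(\mathcal P)$. Theorem 3 shows that the added term is unavoidable in a guarantee deduced from stationarity of Eq. (2).

**Remark 2.** In the strongly convex instances, the bad point is the only stationary point, so every convergent method for Eq. (2) approaches it. The other instances also have good stationary points. We do not claim that a particular method selects the bad one.

**Remark 3.** In case (b) with $d\ge N$, every partition has error $\Omega(1)$. This holds even with two devices and arbitrarily many samples on each.

**Remark 4.** Suppose the bound on $\|g_i(x)\|$ is replaced by a bound on the variance of $g_i(x)$ over the dataset. Then some affine instance with $d=p=1$ has error $\Omega(n^{-r/2})$ for every partition. The proof is at the end of Appendix A.2.

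### 4.3 Proof Sketch

**Proof sketch of Theorems 1 and 2.** The gap is at most the $r$-th power of the root-mean-square deviation of the local inner functions and their directional derivatives. Each exchange averages two local sums and adds a rounding error. The squared coefficients of all rounding errors telescope, so their total effect does not depend on the network.

In feature space, each rounding error is sub-Gaussian and lies in a subspace of dimension at most $n$. These subspaces depend on earlier exchanges, which we handle by a self-normalized bound. A net over $Kp$ coordinates then gives Theorem 1, and chaining over $X$ gives Theorem 2.

**Proof sketch of Theorem 3.** We perturb a quadratic outer function at scale $\delta$. A device whose inner value deviates by $\delta$ misses the perturbation, which shifts the stationary point by order $\delta^r$. It remains to construct data for which every partition leaves many devices with such a deviation.

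## 5 Examples

In these examples, rescaling to meet the assumptions changes only constants.

### 5.1 Affine Samples

Affine maps with bounded coefficients satisfy Assumption 4 with $\Phi(x)=(x,1)/\sqrt2$. The lower bound $(\min\{p,n\}/n^2)^{r/2}$ already holds in this class.

### 5.2 Risk-Averse Linear Models

Let $g_i(x)=\sum_{j\ge0}c_{ij}\langle a_i,x\rangle^j$, where $\|a_i\|\le1$ and $\sum_j4^jc_{ij}^2\le C$. Take

$$\Phi(x)=(2^{-j}x^{\otimes j})_{j\ge0},\qquad A_i=(2^jc_{ij}a_i^{\otimes j})_{j\ge0}.$$

The first two derivatives of $\Phi$ are bounded on $X$ because $\sum_jj^44^{-j}<\infty$. Hence Assumption 4 holds with constants independent of $d$.

This covers the entropic risk $\log(\frac1N\sum_ie^{\langle a_i,x\rangle})$, with the logarithm extended smoothly outside $[e^{-1},e]$. With two outputs, it also covers the mean-variance objective. In both cases, Algorithm 1 gives error $O(1/N+1/n^2)$.

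In meta-learning, $p=d$. Theorem 1 therefore gives no gain over a data-independent partition once $d\ge n$.

## 6 Conclusion

We determined the optimal worst-case error of replacing a global composition by an average of local ones, for equal disjoint shards and bounded samples on a ball. For feature-linear samples with few outputs, a one-time gossip exchange improves on every data-independent partition. For general smooth samples with $d\ge12\log_2N$, no partition does. We have not determined the optimal error for general smooth samples in lower dimension, or the optimal number of exchange rounds.

## References

[1] M. Wang, E. X. Fang, H. Liu. Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. *Mathematical Programming*, 2017.

[2] H. Gao, H. Huang. Fast training methods for stochastic compositional optimization problems. *NeurIPS*, 2021.

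[3] H. Gao, J. Li, H. Huang. On the convergence of local stochastic compositional gradient descent with momentum. *ICML*, 2022.

[4] P. Khanduri, C. Li, R. I. Sultan, Y. Qiang, J. Kliewer, D. Zhu. FedDRO: Federated compositional optimization for distributionally robust learning. arXiv:2311.12652.

[5] X. Chen, M. Huang, S. Ma, K. Balasubramanian. Decentralized stochastic bilevel optimization with improved per-iteration complexity. arXiv:2210.12839.

[6] Y. Hu, S. Zhang, X. Chen, N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. *NeurIPS*, 2020.

[7] Y. Zhang, J. Duchi, M. Wainwright. Communication-efficient algorithms for statistical optimization. *JMLR*, 2013.

[8] N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *STOC*, 2018.

[9] C. Harshaw, F. Sävje, D. Spielman, P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA*, 2024.

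[10] B. Doerr, A. Srivastav. Multicolour discrepancies. *Combinatorics, Probability and Computing*, 2003.

[11] R. Dwivedi, L. Mackey. Kernel thinning. *JMLR*, 2024.

[12] B. Ghosh, S. Muthukrishnan. Dynamic load balancing by random matchings. *JCSS*, 1996.

[13] T. Sauerwald, H. Sun. Tight bounds for randomized load balancing on arbitrary network topologies. *FOCS*, 2012.

[14] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[15] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.

## A Appendix

Throughout, $\Delta_k=g^{(k)}-g$, so that $\sum_k\Delta_k=0$. Define

$$\mathcal D^2=\sup_{x,h\in X}\frac1K\sum_{k=1}^K\big(\|\Delta_k(x)\|^2+\|\nabla\Delta_k(x)h\|^2\big).$$

### A.1 Analysis of Algorithm 1

**Lemma 1.** *Under Assumptions 2 and 3, $\mathrm{Gap}(\mathcal P)\le\mathcal D^r$ and $\mathcal D^2\le2$.*

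*Proof.* Put $\rho_k=\nabla f(g+\Delta_k)-\nabla f(g)$, so $\|\rho_k\|\le\|\Delta_k\|$. Since the Jacobians $\nabla g^{(k)}$ average to $\nabla g$,

$$\nabla F_{\mathcal P}-\nabla F=\frac1K\sum_k(\nabla g^{(k)})^T\rho_k.$$

Its norm is at most $\frac1K\sum_k\|\Delta_k\|\le\mathcal D$, which proves the case $r=1$.

For $r=2$, write $\nabla g^{(k)}=\nabla g+\nabla\Delta_k$. Taylor's theorem and $\sum_k\Delta_k=0$ give $\|\sum_k\rho_k\|\le\frac12\sum_k\|\Delta_k\|^2$. For a unit vector $h$,

$$\langle\nabla\Delta_kh,\rho_k\rangle\le\tfrac12\|\nabla\Delta_kh\|^2+\tfrac12\|\Delta_k\|^2.$$

Adding the two contributions gives the bound $\mathcal D^2$.

Finally, each of the two averages in $\mathcal D^2$ is the variance of vectors of norm at most one. ∎

Number the exchanges $t=1,\dots,T$, ordering simultaneous ones arbitrarily. If exchange $t$ involves devices $u$ and $v$, define

$$y_t=e_u-e_v,\qquad M_t=I-\tfrac12y_ty_t^T,\qquad B_t=M_{t+1}\cdots M_T,\qquad\gamma_t=B_t^Ty_t.$$

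Let $J=\mathbf1\mathbf1^T/K$. These objects depend only on the matchings, which do not depend on the data or the signs.

Let $b=(b_1,\dots,b_N)$ be any array of vectors attached to the samples. Let $H_t(b)$ be the matrix whose $k$-th column is the sum of the $b_i$ stored on device $k$ after $t$ exchanges. Define

$$D(b)=H_T(b)-H_0(b)J,\qquad Z_t(b)=\sum_{l=1}^n\sigma_{t,l}\frac{b_{i_l}-b_{j_l}}2,$$

where $i_l,j_l$ are the lists used in exchange $t$. Column $k$ of $D(b)$ is $n$ times the difference between the final local mean and the global mean.

**Lemma 2.** *We have $\sum_t\gamma_t\gamma_t^T\preceq2I$ and*

$$D(b)=H_0(b)(B_0-J)+\Xi(b),\qquad\Xi(b):=\sum_tZ_t(b)\gamma_t^T.\tag{6}$$

*Proof.* After exchange $t$, the two local sums equal their previous average plus and minus $Z_t$. Thus $H_t=H_{t-1}M_t+Z_ty_t^T$, and iterating gives Eq. (6).

Since $M_t$ is an orthogonal projection,

$$B_{t-1}^TB_{t-1}=B_t^TM_tB_t=B_t^TB_t-\tfrac12\gamma_t\gamma_t^T.$$

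Summing over $t$ gives $\sum_t\gamma_t\gamma_t^T=2(I-B_0^TB_0)\preceq2I$. ∎

**Lemma 3.** *Under Assumption 1, with probability at least $1-\nu/2$, every array $b$ satisfies*

$$\|H_0(b)(B_0-J)\|_F\le\sqrt K\max_i\|b_i\|.\tag{7}$$

*Proof.* Let $u\ne v$. With probability $w_{uv}/4$, device $u$ is a sender, device $v$ is a receiver, and $u$ picks $v$. Conditionally on this, another sender picks $v$ with probability at most $\sum_jw_{jv}/2\le1/2$. Counting both orientations, $\{u,v\}$ is matched with probability at least $w_{uv}/4$.

The product $M$ of the matrices in one round is an orthogonal projection that fixes $\mathbf1$. It satisfies

$$\mathbb EM\preceq I-\frac18\sum_{u<v}w_{uv}(e_u-e_v)(e_u-e_v)^T=I-\frac18(I-W).$$

Hence each round multiplies the expected squared norm of a vector orthogonal to $\mathbf1$ by at most $1-(1-\lambda)/8$. Applying this to the rows of $I-J$ gives

$$\mathbb E\|B_0-J\|_F^2\le Ke^{-R(1-\lambda)/8}\le\frac{\nu}{2n^2}.$$

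By Markov's inequality, $\|B_0-J\|\le1/n$ with probability at least $1-\nu/2$. Finally, $\|H_0(b)\|_F\le n\sqrt K\max_i\|b_i\|$. ∎

**Lemma 4.** *Let $Y_1,\dots,Y_T$ be adapted random vectors in a Euclidean space. Let $Q_t\succeq0$ be predictable matrices such that, for every $\phi$,*

$$\mathbb E[e^{\langle\phi,Y_t\rangle}\mid\mathcal F_{t-1}]\le e^{\phi^TQ_t\phi/2}.$$

*Suppose $V=\sum_tQ_t$ satisfies $\|V\|\le\alpha$ and $\operatorname{tr}V\le\beta$ almost surely, with $\alpha>0$. Then, for $s>0$,*

$$\mathbb P\Big(\Big\|\sum_tY_t\Big\|^2>2\beta+4\alpha s\Big)\le e^{-s}.$$

*Proof.* Put $Y=\sum_tY_t$. Successive conditioning gives $\mathbb E\exp(\langle\phi,Y\rangle-\phi^TV\phi/2)\le1$. Integrating over $\phi\sim\mathcal N(0,I/\alpha)$ yields

$$\mathbb E\Big[\det(I+V/\alpha)^{-1/2}\exp\big(\tfrac12Y^T(\alpha I+V)^{-1}Y\big)\Big]\le1.$$

The determinant is at most $e^{\beta/\alpha}$, and $(\alpha I+V)^{-1}\succeq I/(2\alpha)$. Therefore $\mathbb E\exp(\|Y\|^2/(4\alpha)-\beta/(2\alpha))\le1$. Markov's inequality completes the proof. ∎

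In the next two lemmas we condition on the matchings, so the $\gamma_t$ are deterministic. We may take $\mathcal H$ finite-dimensional by projecting onto the span of the rows of the $A_i$. Write $A\phi$ for the array $(A_i\phi)_i$.

**Lemma 5.** *With probability at least $1-e^{-\tau}$,*

$$\sup_{\|\phi\|\le1}\|\Xi(A\phi)\|_F^2\le C(n+Kp+\tau).$$

*Proof.* Write $Z_t=\sum_l\sigma_{t,l}v_{t,l}$, where $v_{t,l}$ are the feature differences in exchange $t$. The adjoint of the map $\phi\mapsto\Xi(A\phi)$ sends $\theta=(\theta_1,\dots,\theta_K)\in\mathbb R^{Kp}$ to

$$\sum_tZ_t^T\vartheta_t,\qquad\vartheta_t=\sum_k\gamma_{t,k}\theta_k\in\mathbb R^p.$$

Fix a unit vector $\theta$. Applying Lemma 2 to each of the $p$ coordinates gives $\sum_t\|\vartheta_t\|^2\le2$.

Let $Y_t=Z_t^T\vartheta_t$, and let $P_t$ be the orthogonal projection onto the span of $v_{t,1}^T\vartheta_t,\dots,v_{t,n}^T\vartheta_t$. This projection is predictable and has rank at most $n$. Moreover,

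$$\langle\phi,Y_t\rangle=\langle P_t\phi,Y_t\rangle=\langle\vartheta_t(P_t\phi)^T,Z_t\rangle_F.$$

By Eq. (3), Lemma 4 applies with $Q_t=80\|\vartheta_t\|^2P_t$, $\alpha=160$ and $\beta=160n$. Thus $\|\sum_tY_t\|^2\le320n+640s$ with probability at least $1-e^{-s}$.

The unit sphere of $\mathbb R^{Kp}$ has a $1/2$-net with at most $5^{Kp}$ points. The operator norm is at most twice the maximum over this net. Take $s=\tau+Kp\log5$ and apply a union bound. ∎

For $p=1$, Lemmas 2, 3 and 5 prove the vector partition theorem stated in Section 1.

**Lemma 6.** *For a fixed array with $\max_i\|b_i\|\le\varrho$ and any $s>0$, with probability at least $1-e^{-s}$,*

$$\|\Xi(b)\|_F^2\le320n\varrho^2(K+2s).$$

*Proof.* Put $a_{t,l}=(b_{i_l}-b_{j_l})/2$ and $Y_t=\sum_l\sigma_{t,l}\,a_{t,l}\otimes\gamma_t$. By Eq. (3) with $\phi=0$, the hypothesis of Lemma 4 holds with

$$Q_t=80\sum_l(a_{t,l}a_{t,l}^T)\otimes(\gamma_t\gamma_t^T).$$

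We have $Q_t\preceq80n\varrho^2I\otimes\gamma_t\gamma_t^T$ and $\operatorname{tr}Q_t\le80n\varrho^2\|\gamma_t\|^2$. By Lemma 2, we may take $\alpha=160n\varrho^2$ and $\beta=160nK\varrho^2$. ∎

**Proof of Theorem 1.** Both $\Phi(x)$ and $\nabla\Phi(x)h$ have norm at most one for $x,h\in X$. Hence

$$\mathcal D^2\le\frac2{Kn^2}\sup_{\|\phi\|\le1}\|D(A\phi)\|_F^2.$$

If $p\le n$, Eqs. (6) and (7) and Lemma 5 give, with probability at least $1-\nu$,

$$\mathcal D^2\le\frac{C(n+Kp+\tau)}{Kn^2}\le C\tau\Big(\frac1N+\frac p{n^2}\Big).$$

If $p>n$, or if the algorithm is run with zero features, apply Lemma 6 with $s=\tau$ to the array $b_i=A_i$, viewed as vectors under the Frobenius norm. Since $\|D(A\phi)\|_F\le\|D(A)\|_F$, we obtain $\mathcal D^2\le C\tau/n$. Lemma 1 finishes both cases. ∎

**Proof of Theorem 2.** For $\zeta=(x,h)\in X^2$, put $b_i(\zeta)=(g_i(x),\nabla g_i(x)h)$. Then

$$\mathcal D^2=\frac1{Kn^2}\sup_\zeta\|D(b(\zeta))\|_F^2.$$

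Each $b_i$ has norm at most 2 and is 3-Lipschitz for the metric $\max\{\|x-x'\|,\|h-h'\|\}$.

For $l\ge0$, choose a $2^{-l}$-net of $X^2$ with at most $(3\cdot2^l)^{2d}$ points, taking the origin alone at level zero. Link each point $\zeta$ at level $l\ge1$ to a point $\zeta'$ at level $l-1$ within distance $2^{1-l}$. Apply Lemma 6 to every array $b(\zeta)-b(\zeta')$, and to $b(0)$ at level zero, with

$$\varrho_l=6\cdot2^{-l},\qquad s_l=\tau+l+1+2d\log(3\cdot2^l).$$

The total failure probability is at most $\sum_le^{-\tau-l-1}\le\nu/2$. Since $\Xi$ is linear and $b$ is continuous, summing along the links gives

$$\sup_\zeta\|\Xi(b(\zeta))\|_F\le C\sum_{l\ge0}2^{-l}\sqrt{n(K+2s_l)}\le C\sqrt{n(K+d+\tau)}.$$

Together with Eqs. (6) and (7), this yields $\mathcal D^2\le C(K+d+\tau)/N$. Now apply both parts of Lemma 1. ∎

### A.2 Analysis of the Lower Bounds

Fix a smooth nonincreasing function $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1/4]$ and zero on $[1/2,\infty)$. Put $\Psi(y)=y_1\chi(\|y\|)$ for $y\in\mathbb R^p$. Its first three derivatives have operator norm at most an absolute constant $C_\Psi$. Moreover,

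$$\partial_1\Psi\le1\text{ everywhere},\qquad\partial_1\Psi(y)=1\text{ if }\|y\|\le\tfrac14,\qquad\partial_1\Psi(y)=0\text{ if }\|y\|\ge\tfrac12.\tag{8}$$

Let $c_1=1/(8C_\Psi)$. For $0<\delta\le1$, define

$$f_\delta(y)=\tfrac14\|y\|^2+c_1\delta^{r+1}\Psi(y/\delta).$$

The eigenvalues of its Hessian lie in $[3/8,5/8]$, and it satisfies Assumption 2.

All our instances have $x=(s,z)\in\mathbb R\times\mathbb R^{d-1}$ and

$$g_i(s,z)=\tfrac s2e_1+b_i(z),\qquad\sum_ib_i\equiv0.\tag{9}$$

When $d=1$, the $b_i$ are constants. In all cases $\Delta_k$ depends only on $z$.

If $b_i(z)=U_i\varphi(z)$ with $\varphi$ regular and $\|U_i\|_F\le1/2$, then Assumption 4 holds. Indeed, take $\Phi=(s,\varphi(z))/\sqrt2$ and $A_i=\sqrt2\,[e_1/2,\ U_i]$.

**Lemma 7.** *Take $f=f_\delta$ and samples as in Eq. (9). Suppose $\|z\|\le1/2$, all $b_i$ are constant near $z$, and a fraction $\kappa$ of the devices have $\|\Delta_k(z)\|\ge\delta$. Then $F_{\mathcal P}$ has a local minimizer $(s_*,z)$ in the interior of $X$ with*

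$$\|\nabla F(s_*,z)\|\ge c_1\kappa\delta^r/2.$$

*Proof.* Define

$$a(s)=\frac1K\sum_k\partial_1\Psi\Big(\frac{se_1/2+\Delta_k(z)}\delta\Big).$$

Since $\sum_k\Delta_k=0$, we have $\partial_sF_{\mathcal P}=s/8+c_1\delta^ra(s)/2$. The second term has absolute value at most $\delta/16$, so this derivative vanishes at some $|s_*|\le\delta/2$.

The function $F_{\mathcal P}$ is strongly convex in $s$ and locally independent of $z$. Hence $(s_*,z)$ is a local minimizer, and its norm is less than one.

By Eq. (8),

$$\partial_sF(s_*,z)=\frac{s_*}8+\frac{c_1\delta^r}2=\frac{c_1\delta^r}2\big(1-a(s_*)\big).$$

For a device with $\|\Delta_k\|\ge\delta$, the argument of $\partial_1\Psi$ has norm at least $3/4$, so its term vanishes. Every other term is at most one. Thus $a(s_*)\le1-\kappa$. ∎

**Lemma 8.** *Let $Y$ be a sum of $2n$ independent uniform signs. For each integer $1\le u\le n$,*

$$\mathbb P\big(Y\ge\sqrt{nu/2}\big)\ge24^{-u}.$$

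*Proof.* A sum $Y'$ of $m$ signs has second moment $m$ and fourth moment at most $3m^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P(Y'\ge\sqrt{m/2})\ge1/24$. Split the $2n$ signs into $u$ blocks, each of size at least $n/u$, and require this event in every block. ∎

For $\sigma\in\{\pm1\}^N$, write $\bar\sigma$ for its mean and $\bar\sigma_k$ for its mean on $S_k$. Let $K'=\lfloor K/2\rfloor\ge K/3$, and group $2K'$ of the devices into pairs $(2l-1,2l)$. Call a pair *$u$-separated* if

$$n(\bar\sigma_{2l-1}-\bar\sigma_{2l})\ge\sqrt{nu/2}.$$

In such a pair, at least one device satisfies

$$|\bar\sigma_k-\bar\sigma|\ge\sqrt{u/(8n)}.\tag{10}$$

For a fixed partition and uniform $\sigma$, the pairs are $u$-separated independently, each with probability at least $24^{-u}$ by Lemma 8.

**Lemma 9.** *Let $d\ge12\log_2N$ and $u=\max\{1,\min\{n,\lfloor d/(10K)\rfloor\}\}$. There is a list of $2^{d-1}$ sign vectors such that, for every partition, some vector in the list satisfies Eq. (10) on at least $K/144$ devices.*

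*Proof.* Call $\sigma$ good for a partition if at least $K'/48$ pairs are $u$-separated. Such a vector has the required property. Fix a partition and draw $\sigma$ uniformly.

If $u=1$, the expected fraction of separated pairs is at least $1/24$. This fraction is at most one, so $\sigma$ is good with probability at least $1/48$.

If $u\ge2$, then $u\le d/(10K)$. All pairs are separated with probability at least $24^{-uK/2}\ge2^{-d/4}$.

In either case, $\sigma$ is good with probability at least $2^{-d/4}/48$. Among $2^{d-1}$ independent draws, none is good with probability at most

$$\exp(-2^{3d/4}/96)\le\exp(-N^9/96)<\exp(-N^2).$$

There are at most $K^N\le e^{N^2}$ partitions, so a union bound proves the lemma. ∎

We now show how to embed a list $\sigma^1,\dots,\sigma^M$, with $M=2^{d-1}$, into smooth samples. By a volume argument, the ball of radius $1/2$ in $\mathbb R^{d-1}$ contains points $z_1,\dots,z_M$ at pairwise distance at least $1/4$. Set

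$$\omega_j(z)=c_2\chi(4\|z-z_j\|),\qquad\varphi(z)=\sum_j\omega_j(z)\sigma^j\in\mathbb R^N,$$

where the absolute constant $c_2\in(0,1]$ makes each $\omega_j$ regular. The supports of the $\omega_j$ have disjoint interiors. Hence each coordinate $\varphi_i$ is regular, and so is $\varphi/\sqrt N$.

For $\mu\in(0,1]$, define

$$b_i(z)=\frac\mu4\Big(\varphi_i(z)-\frac1N\sum_{i'}\varphi_{i'}(z)\Big)e_1.\tag{11}$$

With $\mu=1$, the samples in Eq. (9) satisfy Assumption 3. With $\mu=N^{-1/2}$, they satisfy Assumption 4: use the regular map $\varphi/\sqrt N$ and $U_i=\frac14e_1(e_i-\mathbf1/N)^T$. Near $z_j$, all $b_i$ are constant, and

$$\|\Delta_k(z_j)\|=\frac{\mu c_2}4\,|\bar\sigma^j_k-\bar\sigma^j|.\tag{12}$$

**Proof of Theorem 3.**

*(a)* Put $m=\min\{p,n\}$. It suffices to give one instance for each of the two terms and use the one for the larger term.

For the term $m/n^2$, take $d=1$. For each $j\le m$, assign $a_i=e_j$ to exactly $K'$ samples. Set the remaining $a_i$ to zero, let $\bar a$ be the mean, and put $b_i=(a_i-\bar a)/4$. Assumption 4 holds with $\varphi\equiv1$.

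Each device holds an integer number of copies of $e_j$, while the average number is $K'/K\in[1/3,1/2]$. Thus every device has $\|\Delta_k\|\ge\sqrt m/(12n)$, whatever the partition. Apply Lemma 7 with this value of $\delta$ and $\kappa=1$.

For the term $1/N$, take $d=N+1$. Use Eq. (11) with $\mu=N^{-1/2}$ and the list of all $2^N$ sign vectors. Given a partition, choose the vector that equals $+1$ on the first $K'$ devices and $-1$ on the others. Then $|\bar\sigma|\le1/3$, so $|\bar\sigma_k-\bar\sigma|\ge2/3$ for every $k$. By Eq. (12), Lemma 7 applies with $\delta=c_2/(6\sqrt N)$ and $\kappa=1$.

*(b)* Use Eq. (11) with $\mu=1$ and the list from Lemma 9. By Eq. (12), Lemma 7 applies to every partition with

$$\delta=\frac{c_2}4\sqrt{\frac u{8n}},\qquad\kappa\ge\frac1{144}.$$

The definition of $u$ gives $u\ge\min\{n,(K+d)/(21K)\}$. Therefore $\delta^2\ge c\min\{1,(K+d)/N\}$.

*(c)* Take $d=1$, $b_i=(\sigma_i-\bar\sigma)e_1/4$ and $\delta=1/(4\sqrt{8n})$. Assumption 4 holds with $\varphi\equiv1$. Draw $\sigma$ uniformly and independently of the partition.

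By Lemma 8 with $u=1$ and Eq. (10), the expected fraction of devices with $\|\Delta_k\|\ge\delta$ is at least $K'/(24K)\ge1/72$. Hence some fixed $\sigma$ achieves this bound in expectation over the partition. Lemma 7 gives $\mathbb E\,\mathrm{Err}\ge c_1\delta^r/144$.

In the instances with $d=1$, the samples are affine and $F_{\mathcal P}''\ge3/32$. ∎

**Proof of Remark 4.** Use the first instance in part (a) with $p=m=1$, and multiply every $b_i$ by $\sqrt n$. The variance over the dataset is at most $nK'/(16N)\le1/32$. Every partition has $|\Delta_k|\ge1/(12\sqrt n)$ for all $k$. The proof of Lemma 7 uses no bound on the $b_i$, so it gives $\mathrm{Err}(\mathcal P)\ge cn^{-r/2}$. ∎
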